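\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WCal}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{{\rm Regret}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Optimal Rates of Stochastic Gradient Descent for Regularized Conditional Value-at-Risk Learning under Polyak-\L{}ojasiewicz Condition and Distribution Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast stochastic gradient descent minimizes the Conditional Value-at-Risk (CVaR) at level $\alpha$ under a Polyak-\L{}ojasiewicz (PL) condition with constant $\mu$. Earlier analyses under this condition require a smooth objective and assume that the iterates stay in a special region. We need neither, and we allow atoms, nonsmooth nonconvex losses and any convex regularizer. When the step size of the auxiliary threshold variable decays geometrically, $T$ samples give excess risk $O(\kappa\log^2T/(\alpha\mu T))$, where $\kappa=1$ for convex losses. The rate in $T$ is optimal up to the logarithm. The schedule changes the exponent: no power law and no nonincreasing horizon-free schedule can beat $T^{-2/3}$, even on one-dimensional strongly convex problems and with averaging, and the rate $T^{-2/3}$ is attained. When the distribution drifts by a total Wasserstein distance $V$, the dynamic regret of the iterates under the best nonincreasing step sizes is of exact order $T^{1/3}+\sqrt{TV}$. Restarting the geometric schedule attains the minimax order $1+\sqrt{TV}$ up to logarithms. We also show that a set-restricted proximal PL inequality passes to the regularized CVaR, which answers a question of Pun, Farokhi and Shames.
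\end{abstract}

\section{Introduction}
The Conditional Value-at-Risk (CVaR) of a random loss is the mean of its worst $\alpha$-fraction of outcomes. It is a standard objective when rare bad outcomes matter more than the average, as in finance, medicine and robust machine learning. Rockafellar and Uryasev~\cite{RU00} wrote it as the minimum of an expectation over a scalar threshold $h$. One can therefore learn a risk-averse decision $\theta$ from a data stream by running stochastic gradient descent (SGD) on the pair $(\theta,h)$. This costs one sample per round and one extra number in memory, and it can be run unchanged while the distribution of the data moves.

For an expected loss, strong convexity or the weaker Polyak-\L{}ojasiewicz (PL) condition improves the rate of SGD from $T^{-1/2}$ to $T^{-1}$~\cite{KNS16}. It is natural to ask whether the same holds for CVaR. The difficulty is that curvature of the loss does not give the joint objective any curvature in $h$. In that direction the objective has a kink at each atom of the loss distribution and is linear across each gap in its support.

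One approach is to look for a region on which the joint objective is PL nevertheless. Kalogerias~\cite{Kal20} found such a region under a set-restricted PL inequality for the loss. Pun, Farokhi and Shames~\cite{PFS23} observed that it excludes the optimum, proposed another one, and derived a dynamic regret bound in terms of the total Wasserstein drift $V$. With a tuned step size their bound has order $\sqrt{T(1+V)}$. Both results assume that the joint objective is smooth and that the random iterates never leave the region. Two questions are left open in~\cite[Remarks 7 and 8]{PFS23}: whether the noise term in the regret of proximal SGD can be controlled by the step size, and when a regularized CVaR objective satisfies a proximal PL condition.

We work instead with the PL condition for the quantity that the learner cares about, the regularized CVaR as a function of $\theta$ alone. It follows everywhere from a set-restricted proximal PL inequality (Lemma~\ref{lem:set}), whereas the joint objective admits no uniform PL constant (Remark~\ref{rmk:joint}). Our main result, Theorem~\ref{thm:fast}, is that this condition is enough for the unmodified recursion to reach excess risk $O(\log^2T/T)$, with no regularity of the loss distribution. The step size for $\theta$ is constant, and the step size for $h$ decays geometrically.

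The usual schedules do not achieve this. If $\lambda_t$ denotes a bounded nonincreasing step size for $h$, we prove that the worst-case error after $T$ rounds is at least of order
\[
\lambda_T+\Big(1+\sum_{t\le T}\lambda_t\Big)^{-2}
\]
(Theorem~\ref{thm:lower}). The threshold must take small steps to resolve an atom, and it must travel far to cross a gap. Power laws and horizon-free schedules can balance these demands only at $T^{-2/3}$. We match this exponent with a regret bound $O(T^{1/3}+\sqrt{TV})$ for the method of~\cite{PFS23} with any convex regularizer (Theorem~\ref{thm:regret}). The term $\sqrt{TV}$ is unavoidable for every method (Theorem~\ref{thm:minimax}), while restarts of the geometric schedule remove the term $T^{1/3}$ (Corollary~\ref{cor:restart}).

\subsection{Related Works}
Stochastic approximation of the threshold was studied asymptotically in~\cite{BFP09} under a positive density at the quantile. Without such regularity, the known rate of SGD for convex CVaR learning is $T^{-1/2}$~\cite{SY20}; see~\cite{LCDS20} for mini-batch and multilevel methods. For nonconvex losses, convergence to a stationary point of the joint objective is shown in~\cite{LWSZ26}. The faster methods of~\cite{MRPH23,GJ24} are designed for a fixed finite data set. Under Wasserstein drift, \cite{WWY24} obtains regret $\tilde O(T^{3/4}V^{1/4})$ for strongly convex losses from zeroth-order feedback, which is weaker than ours. We are not aware of an earlier distribution-free rate faster than $T^{-1/2}$ for SGD on the Rockafellar--Uryasev objective, even for strongly convex losses, or of a lower bound specific to this method.

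Several of our tools come from elsewhere. The Moreau envelope was introduced as a potential for weakly convex SGD by Davis and Drusvyatskiy~\cite{DD19}, and it is combined with a proximal PL condition for stationary smooth problems in~\cite{FH24}. Jin et al.~\cite{JZWW21} showed for smooth robust objectives that a small joint gradient implies a small gradient in $\theta$ after the threshold is minimized out. Our Lemma~\ref{lem:lift} is a version of that principle for function values. Step sizes $t^{-2/3}$ appear under weak gradient domination in~\cite{FEHK22}, and the block construction behind $\sqrt{TV}$ lower bounds is due to~\cite{BGZ15}. Geometric step decay is known to help for least squares~\cite{GKKN19} and sharp functions~\cite{DDC24}. Our use of it is closer to the regularizing effect of convex gradient flows~\cite{Bre73} and to the recursive regularization of~\cite{AZ18}, which make gradients small without relying on growth. The new ingredient is a potential that counts only the part of the threshold error that the remaining steps can still correct.

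\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $a_\pm=\max\{\pm a,0\}$, and $\WCal$ for the type-1 Wasserstein distance. The symbol $\E_t$ denotes expectation given the samples before round $t$. The letters $c$ and $C$ stand for positive absolute constants that may change between lines. The slope of a function $\Phi$ at a point where it is finite is
\[
|\nabla\Phi|(\theta)=\limsup_{\theta'\to\theta}\frac{(\Phi(\theta)-\Phi(\theta'))_+}{\|\theta-\theta'\|}.
\]

\section{Online CVaR Learning under Proximal PL Condition}
\subsection{Problem Formulation}
Let $R\colon\R^d\to\R\cup\{+\infty\}$ be a proper closed convex regularizer with domain $\Theta$, so that constraints are included. Let $\ell(\theta,w)$ be a loss and fix $\alpha\in(0,1]$. For an unknown deterministic sequence of distributions $\PP_1,\PP_2,\ldots$ and $z=(\theta,h)\in\Theta\times\R$, define
\[
F_t(z)=h+\frac1\alpha\E_{w\sim\PP_t}(\ell(\theta,w)-h)_+,\qquad
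L_t(z)=F_t(z)+R(\theta),\qquad
\Phi_t(\theta)=\min_hL_t(\theta,h).
\]
Thus $\Phi_t$ is the regularized CVaR. We set $L_t=\Phi_t=+\infty$ when $\theta\notin\Theta$, and $\Phi_t^*=\inf\Phi_t$. In round $t$ the learner makes a decision and then sees one independent sample $w_t\sim\PP_t$. With a subgradient $\ell'$ and step sizes $\gamma_t,\lambda_t>0$, proximal SGD reads
\begin{equation}\label{eq:sgd}
\begin{gathered}
\theta_{t+1}={\rm prox}_{\gamma_tR}\big(\theta_t-\gamma_tq_t\ell'(\theta_t,w_t)\big),\qquad
h_{t+1}=h_t-\lambda_t(1-q_t),\\
\text{where}\quad q_t=\alpha^{-1}\ind\{\ell(\theta_t,w_t)>h_t\}.
\end{gathered}
\end{equation}
We write $z_t=(\theta_t,h_t)$ and $g_t=(q_t\ell'(\theta_t,w_t),1-q_t)$. Decisions are judged by their actual risk:
\[
\Reg(T)=\sum_{t=1}^T\E[\Phi_t(\theta_t)-\Phi_t^*].
\]
For other methods, $\theta_t$ in this sum is replaced by the decision made in round $t$.

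\begin{assumption}[Loss and Initial Point]\label{as:loss}
The maps $\ell$ and $\ell'$ are measurable. For every $w$, the function $\ell(\cdot,w)$ is $1$-Lipschitz on $\Theta$, and for all $\theta,\theta'\in\Theta$ we have $|\ell(\theta,w)|\le B$, $\|\ell'(\theta,w)\|\le1$ and
\[
\ell(\theta',w)\ge\ell(\theta,w)+\langle\ell'(\theta,w),\theta'-\theta\rangle-\frac\beta2\|\theta'-\theta\|^2 .
\]
The initial point satisfies $R(\theta_1)\le\inf R+B$ and $|h_1|\le2B$.
\end{assumption}
The last inequality on $\ell$ holds for $\beta$-smooth losses, and with $\beta=0$ for convex ones.

\begin{assumption}[Distribution Drift]\label{as:drift}
For $\theta\in\Theta$, the function $\ell(\theta,\cdot)$ is $K$-Lipschitz. The drifts $\eta_t=\WCal(\PP_t,\PP_{t+1})$ satisfy $\sum_{t<T}\eta_t\le V$.
\end{assumption}

\begin{assumption}[PL Condition in the Decision Variable]\label{as:pl}
There is $\mu>0$ such that $|\nabla\Phi_t|(\theta)^2\ge2\mu(\Phi_t(\theta)-\Phi_t^*)$ for all $t$ and all $\theta\in\Theta$.
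\end{assumption}

Throughout, we put
\[
b=\beta/\alpha,\qquad \kappa=1+b/\mu .
\]
A Lipschitz constant $G\ne1$ is handled by rescaling $\theta$, which replaces $(\mu,\beta,\gamma_t)$ by $(\mu/G^2,\beta/G^2,G^2\gamma_t)$. Assumption~\ref{as:pl} holds whenever $\ell(\cdot,w)+R$ is $\mu$-strongly convex for every $w$. It survives bi-Lipschitz changes of variables, with a different $\mu$, and so covers nonconvex problems.

It also follows from the condition proposed in~\cite[Remark 8]{PFS23}. Recall the dual representation~\cite{SDR21}
\[
\Phi_t(\theta)=\max_{\QQ}\Phi^{\QQ}(\theta),\qquad \Phi^{\QQ}(\theta)=\E_{\QQ}\ell(\theta,w)+R(\theta),
\]
where $\QQ$ ranges over the distributions with $d\QQ/d\PP_t\le1/\alpha$. We call a maximizer a \emph{tail distribution} at $\theta$. If the loss has no atoms, the only tail distribution is $\PP_t$ conditioned on the loss exceeding its $(1-\alpha)$-quantile.

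\begin{lemma}[Set-Restricted Proximal PL Inequality]\label{lem:set}
Let Assumption~\ref{as:loss} hold with $\ell(\cdot,w)$ differentiable and $\ell'=\nabla_\theta\ell$. Suppose that for every $t$, every $\theta\in\Theta$ and every tail distribution $\QQ$ at $\theta$, there is $\delta>0$ with
\begin{equation}\label{eq:set}
-\delta\min_{\theta'}\Big\{\langle\E_{\QQ}\ell'(\theta,w),\theta'-\theta\rangle+\frac\delta2\|\theta'-\theta\|^2+R(\theta')-R(\theta)\Big\}\ge\mu\big(\Phi^{\QQ}(\theta)-\inf\Phi^{\QQ}\big).
\end{equation}
Then Assumption~\ref{as:pl} holds with the same $\mu$.
\end{lemma}
\begin{proof}
We may assume that $\sigma=|\nabla\Phi_t|(\theta)$ is finite. The admissible densities form a weak$^*$ compact convex set, so the pairs $(\E_{\QQ}\ell(\theta,w),\E_{\QQ}\ell'(\theta,w))$ form a compact convex set $A\subset\R^{1+d}$. The second components that come from tail distributions form a compact convex set $A_0$. Fix $\theta'\in\Theta$ and put $e=\theta'-\theta$. By dominated convergence, as $s\downarrow0$ the CVaR at $\theta+se$ equals $\max_{(a,g)\in A}(a+s\langle g,e\rangle)+o(s)$. Its right derivative at $s=0$ is therefore $\max_{g\in A_0}\langle g,e\rangle$. Convexity of $R$ and the definition of $\sigma$ give
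\[
\max_{g\in A_0}\big\{\langle g,\theta'-\theta\rangle+R(\theta')-R(\theta)+\sigma\|\theta'-\theta\|\big\}\ge0 .
\]
The expression in braces is convex in $\theta'$ and affine in $g$. By the minimax theorem~\cite{Fan53}, a single $g\in A_0$ makes it nonnegative for all $\theta'$. For the corresponding $\QQ$, the left side of~\eqref{eq:set} is at most $\sigma^2/2$. The right side is at least $\mu(\Phi_t(\theta)-\Phi_t^*)$, since $\Phi^{\QQ}\le\Phi_t$ with equality at $\theta$.
\end{proof}

\subsection{Performance Analysis}
Assumptions~\ref{as:loss}--\ref{as:pl} are in force from now on. We first collect some routine facts.

\begin{lemma}[Basic Inequalities]\label{lem:basic}
The function $L_t(\theta,h)+\frac b2\|\theta\|^2$ is convex, $|F_s-F_t|\le K\WCal(\PP_s,\PP_t)/\alpha$, and $L_t(z_1)-\Phi_t^*\le7B/\alpha$. For every $y=(\hat\theta,\hat h)\in\Theta\times\R$,
\begin{gather}
\E_t\langle g_t,z_t-y\rangle\ge F_t(z_t)-F_t(y)-\frac b2\|\theta_t-\hat\theta\|^2,\label{eq:subgrad}\\
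\frac{\|\theta_{t+1}-\hat\theta\|^2-\|\theta_t-\hat\theta\|^2+\|\theta_{t+1}-\theta_t\|^2}{2\gamma_t}\le-\langle q_t\ell'(\theta_t,w_t),\theta_{t+1}-\hat\theta\rangle-R(\theta_{t+1})+R(\hat\theta).\label{eq:prox}
\end{gather}
\end{lemma}
\begin{proof}
The function $(\ell-h)_++\frac\beta2\|\theta\|^2$ is a maximum of two convex functions and is $K$-Lipschitz in $w$, which gives the first two claims. The third follows from $F_t(z_1)\le2B+3B/\alpha$ and $\Phi_t^*\ge\inf R-B$. For~\eqref{eq:subgrad}, apply Assumption~\ref{as:loss} to the right side of $\alpha^{-1}(\ell(\hat\theta,w_t)-\hat h)_+\ge q_t(\ell(\hat\theta,w_t)-\hat h)$, which is an equality at $y=z_t$, and use $q_t\beta\le b$. Inequality~\eqref{eq:prox} expresses strong convexity of the problem that defines the proximal map.
\end{proof}

We drop the index $t$ from $F_t,L_t,\Phi_t$ when the distribution is fixed, and define the \emph{threshold error}
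\[
D(\theta,h)=L(\theta,h)-\Phi(\theta)\ge0 .
\]
The next lemma shows that every move that decreases $\Phi$ lifts to a move of comparable length that decreases $L$ at least as much, however wrong the current threshold is.

\begin{lemma}[Lifting]\label{lem:lift}
For all $\theta,\theta'\in\Theta$ and $h\in\R$, there is $h'$ with $|h'-h|\le\|\theta'-\theta\|$ and $D(\theta',h')\le D(\theta,h)$. In particular, $L(\theta,h)-L(\theta',h')\ge\Phi(\theta)-\Phi(\theta')$.
\end{lemma}
\begin{proof}
Let $a_\theta(s)=\PP(\ell(\theta,w)>s)/\alpha-1$. This function is nonincreasing, and $F(\theta,\cdot)$ has derivative $-a_\theta$ almost everywhere. Hence
\[
D(\theta,h)=\int_h^\infty a_\theta(s)_+\,ds+\int_{-\infty}^ha_\theta(s)_-\,ds .
\]
With $r=\|\theta'-\theta\|$, Lipschitz continuity gives $a_{\theta'}(s+r)\le a_\theta(s)\le a_{\theta'}(s-r)$. If $a_{\theta'}(h+r)>0$, take $h'=h+r$. The second integral then vanishes at $(\theta',h')$, and the first is no larger than at $(\theta,h)$. If $a_{\theta'}(h-r)<0$, take $h'=h-r$ and argue symmetrically. Otherwise $F(\theta',\cdot)$ has a minimizer $h'\in[h-r,h+r]$, and $D(\theta',h')=0$.
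\end{proof}

Let $\rho=2\kappa\mu\ge2b$, and define the envelope and the proximal gap
\[
e(z)=\min_y\Big\{L(y)-\Phi^*+\frac\rho2\|y-z\|^2\Big\},\qquad \Delta(z)=L(z)-\Phi^*-e(z).
\]

\begin{lemma}[Bounds by the Proximal Gap]\label{lem:gap}
For $z=(\theta,h)\in\Theta\times\R$ we have $\Phi(\theta)-\Phi^*\le8\kappa\Delta(z)$. If moreover $|h|\le2B$ and $0\le s\le1/(32\kappa)$, then
\begin{equation}\label{eq:weak}
s\,(L(z)-\Phi^*)\le\tfrac12\Delta(z)+18\rho B^2s^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\theta'$ minimize $\Phi+\rho\|\cdot-\theta\|^2$, and put $r=\|\theta'-\theta\|$ and $\Delta'=\Phi(\theta)-\Phi(\theta')-\rho r^2$. The minimized function is $(2\rho-b)$-strongly convex, so $\Delta'\ge\frac34\rho r^2$. Minimality also gives $|\nabla\Phi|(\theta')\le2\rho r$, and hence $\Phi(\theta')-\Phi^*\le4\kappa\rho r^2$. Therefore
\[
\Phi(\theta)-\Phi^*\le\Delta'+(1+4\kappa)\rho r^2\le8\kappa\Delta'.
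\]
Taking $y=(\theta',h')$ from Lemma~\ref{lem:lift} shows that $\Delta(z)\ge\Delta'$, which proves the first claim.

Next, $D(\theta,\cdot)$ is convex and vanishes at a point of $[-B,B]$. Moving $h$ a fraction $4s$ of the way to that point gives $\Delta(z)\ge4sD(z)-\frac\rho2(12sB)^2$. Add the resulting bound on $sD(z)$ to $s(\Phi(\theta)-\Phi^*)\le\Delta(z)/4$.
\end{proof}

\begin{theorem}[Regret Bound]\label{thm:regret}
Run~\eqref{eq:sgd} with $\lambda_t=\gamma_t$, where $\gamma_1\le\alpha B$ and $0\le\gamma_t^{-1}-\gamma_{t-1}^{-1}\le\mu/16$. Then
\begin{equation}\label{eq:regret}
\Reg(T)\le C\bigg[\frac{B}{\alpha\mu\gamma_1}+\frac\kappa\alpha\Big(B+\sum_{t=1}^T\gamma_t\Big)+\frac{B^2}\mu\sum_{t=2}^T\big(\gamma_t^{-1}-\gamma_{t-1}^{-1}\big)^2+\frac K{\alpha\mu}\sum_{t=1}^{T-1}\frac{\eta_t}{\gamma_t}\bigg].
\end{equation}
In particular, suppose that $\gamma_*=\sqrt{KV/(\kappa\mu T)}\le\gamma_1$, and take $\gamma_t=\max\{\gamma_*,\gamma_1(1+(t-1)/t_0)^{-2/3}\}$ with $t_0=\max\{1,11/(\mu\gamma_1)\}$. Then, with $C_0$ independent of $T$, $V$ and the distributions,
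\[
\Reg(T)\le C_0T^{1/3}+\frac C\alpha\sqrt{\frac{\kappa KVT}\mu}.
\]
\end{theorem}
\begin{proof}
The threshold moves by at most $B$ per round. It cannot increase when $h_t\ge B$ or decrease when $h_t<-B$, so $|h_t|\le2B$ for all $t$. Since $\|g_t\|^2\le1+2q_t/\alpha$ and $\gamma_tq_t=\gamma_t+h_{t+1}-h_t$, every sample path satisfies
\begin{equation}\label{eq:noise}
\sum_{t=1}^T\gamma_t\|g_t\|^2\le\frac3\alpha\sum_{t=1}^T\gamma_t+\frac{8B}\alpha .
\end{equation}
Let $e_t,\Delta_t$ refer to $\PP_t$, and let $y=(\hat\theta,\hat h)$ attain $e_t(z_t)$. By~\eqref{eq:prox}, the update of $h$ and Young's inequality,
\[
\|z_{t+1}-y\|^2\le\|z_t-y\|^2-2\gamma_t\big[\langle g_t,z_t-y\rangle+R(\theta_{t+1})-R(\hat\theta)\big]+\gamma_t^2\|g_t\|^2 .
\]
By~\eqref{eq:subgrad} and $\rho\ge b$, the bracket has conditional mean at least $\Delta_t(z_t)+\E_tR(\theta_{t+1})-R(\theta_t)$. Use $y$ as a candidate in $e_t(z_{t+1})$, and note that $e_{t+1}\le e_t+2K\eta_t/\alpha$, where we may take $\PP_{T+1}=\PP_T$. This gives
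\[
\Delta_t(z_t)\le\E_t\Big[\frac{e_t(z_t)-e_{t+1}(z_{t+1})}{\rho\gamma_t}+R(\theta_t)-R(\theta_{t+1})+\frac{\gamma_t}2\|g_t\|^2\Big]+\frac{2K\eta_t}{\alpha\rho\gamma_t}.
\]
Take expectations and sum over $t$. The regularizer contributes at most $B$, and the gradients are bounded by~\eqref{eq:noise}. Summation by parts bounds the envelope terms by
\[
\frac{7B}{\alpha\rho\gamma_1}+\sum_{t=2}^Ts_t\,\E e_t(z_t),\qquad s_t=\frac{\gamma_t^{-1}-\gamma_{t-1}^{-1}}\rho\le\frac1{32\kappa}.
\]
As $e_t\le L_t-\Phi_t^*$, inequality~\eqref{eq:weak} gives $s_te_t(z_t)\le\frac12\Delta_t(z_t)+18\rho B^2s_t^2$. We move the first part to the left, multiply by $16\kappa$ and apply the first claim of Lemma~\ref{lem:gap} to obtain~\eqref{eq:regret}.

For the stated step sizes, $\gamma_t^{-1}-\gamma_{t-1}^{-1}$ is at most $2/(3\gamma_1t_0)\le\mu/16$ and is $O(t^{-1/3})$. Also $\sum_t\gamma_t\le T\gamma_*+O(T^{1/3})$, and $\sum_t\eta_t/\gamma_t\le V/\gamma_*$ if $V>0$.
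\end{proof}

With $V=0$ these step sizes do not depend on the horizon, and an iterate drawn uniformly from the first $T$ has excess risk $O(T^{-2/3})$.

\begin{remark}
For $\alpha=1$ and $h_1=-2B$ we have $q_t\equiv1$, and~\eqref{eq:sgd} is ordinary proximal SGD. The noise term in~\eqref{eq:regret} is proportional to the step size for every convex regularizer. Under Assumption~\ref{as:loss}, this settles the question in~\cite[Remark 7]{PFS23}. For CVaR, that paper measures regret by the larger quantity $\sum_t\E[L_t(z_t)-\Phi_t^*]$. When $V=o(T)$, the proof above gives $\sum_t\E\Delta_t(z_t)=o(T)$, so this quantity is also $o(T)$ by~\eqref{eq:weak}.
\end{remark}

\section{Fast Rates with Geometrically Decaying Threshold Steps}
\subsection{Step Sizes and Potential Function}
Fix integers $k\ge1$ and $n\ge10^4\kappa k/\alpha$. We run~\eqref{eq:sgd} for $N=kn$ rounds with
\begin{equation}\label{eq:schedule}
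\gamma_t=\gamma=\frac{12}{\mu n},\qquad \lambda_t=\gamma\,\omega^{t-N},\qquad \omega=1-\frac1n .
\end{equation}
The threshold step thus shrinks by a factor of about $e$ every $n$ rounds and ends at $\gamma$. In this section $F,L,\Phi,D$ refer to one fixed member $\PP$ of the sequence of distributions, and
\[
\epsilon=\frac K\alpha\max_{t\le N}\WCal(\PP_t,\PP).
\]

Bounding the whole of $D$, as in~\eqref{eq:weak}, is what limited us to $T^{-2/3}$. A threshold stranded in a nearly flat region has a large error $D$, but it does little harm to $\theta$. We therefore discount the part of $D$ that is out of reach. Let $\Lambda_t=n\lambda_t$, which is the sum of the geometric steps from round $t$ on. Define
\[
M_t(\theta,h)=\min_x\Big\{D(\theta,x)+\frac{(h-x)^2}{2\Lambda_t}\Big\},\qquad
\Psi_t=L-\Phi^*-M_t=(\Phi-\Phi^*)+(D-M_t).
\]
Both summands of $\Psi_t$ are nonnegative, and $\Psi_{t+1}\le\Psi_t$. Write the minimizer as $x=h-\Lambda_t\xi_t(\theta,h)$. It is continuous in $(\theta,h)$ by strong convexity, and $\xi=\xi_t(\theta,h)$ is a subgradient of $D(\theta,\cdot)$ at $x$. Replacing $D(\theta,\cdot)$ by the corresponding affine minorant shows that, for all $t'$ and $h'$,
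\begin{equation}\label{eq:M}
M_{t'}(\theta,h')\ge M_t(\theta,h)+\xi\,(h'-h)+\tfrac12(\Lambda_t-\Lambda_{t'})\xi^2 .
\end{equation}

Set $\tau=n/(100\kappa)$ and $\nu=1/(\alpha\tau)$. The choice of parameters gives
\begin{equation}\label{eq:params}
b\tau\gamma\le\frac18,\qquad \tau\le\frac n{100},\qquad \frac1\tau\le\nu\le\frac1{100k},\qquad \gamma\le\lambda_t\quad(t\le N).
\end{equation}
Our potential is an envelope of $\Psi_t$, evaluated at a slightly lowered threshold:
\begin{equation}\label{eq:U}
U_t=\min_{(\hat\theta,\hat h)}\Big\{\Psi_t(\hat\theta,\hat h)+\frac{\|\theta_t-\hat\theta\|^2}{2\tau\gamma}+\frac{(\tilde h_t-\hat h)^2}{2\tau\lambda_t}\Big\},\qquad \tilde h_t=h_t-\frac{2\lambda_t}\alpha .
\end{equation}
The shift will reduce the noise from order $\alpha^{-2}$ to order $\alpha^{-1}$. The minimum exists because $\Psi_t$ is nonnegative and lower semicontinuous.

\subsection{Performance Analysis}
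Fix $t\le N$ and the samples before round $t$. Let $y=(\hat\theta,\hat h)$ be any minimizer in~\eqref{eq:U}, and abbreviate
\[
\lambda=\lambda_t,\quad u=\frac{\theta_t-\hat\theta}{\tau\gamma},\quad v=\frac{\tilde h_t-\hat h}{\tau\lambda},\quad \xi=\xi_t(y),\quad Q=\frac\tau2\big(\gamma\|u\|^2+\lambda v^2\big).
\]
Then $U_t=\Psi_t(y)+Q$.

\begin{lemma}[Properties of the Minimizer]\label{lem:y}
For all $z'=(\theta',h')\in\Theta\times\R$, with $r=\|\theta'-\hat\theta\|$,
\begin{align}
L(z')-L(y)&\ge\langle u,\theta'-\hat\theta\rangle+(v+\xi)(h'-\hat h)-|\xi|r-\frac b2r^2,\label{eq:A}\\
L(z')-L(y)&\ge\Phi(\theta')-\Phi^*-\Psi_t(y)+\xi(h'-\hat h)-\frac{r^2}{2\Lambda_t}.\label{eq:B}
\end{align}
Moreover, $v\xi\ge0$, $\xi^2\le2U_t/\Lambda_t$, and
\begin{equation}\label{eq:Psi}
\Psi_{t+1}(y)\le\omega\Psi_t(y)+\lambda v\xi+\frac Q{2\tau}+\frac{\gamma\xi^2}4 .
\end{equation}
\end{lemma}
\begin{proof}
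Apply Lemma~\ref{lem:lift} to move from $(\theta',h'-\Lambda_t\xi_t(z'))$ to the decision $\hat\theta$. This gives
\[
M_t(\hat\theta,h')\le M_t(z')+|\xi_t(z')|r+\frac{r^2}{2\Lambda_t}.
\]
By~\eqref{eq:M} and continuity of $\xi_t$, it follows that as $z'\to y$,
\[
M_t(z')-M_t(y)\ge\xi(h'-\hat h)-|\xi|r-o(\|z'-y\|).
\]
Minimality of $y$ gives $\Psi_t(z')-\Psi_t(y)\ge\langle(u,v),z'-y\rangle-o(\|z'-y\|)$. Adding the two bounds proves~\eqref{eq:A} up to $o(\|z'-y\|)$. The left side of~\eqref{eq:A} minus the right side is convex in $z'$ by Lemma~\ref{lem:basic} and vanishes at $y$. Hence~\eqref{eq:A} holds everywhere.

Applied at $z'$ itself, Lemma~\ref{lem:lift} gives $M_t(\hat\theta,h')\le D(z')+r^2/(2\Lambda_t)$. Together with~\eqref{eq:M} and $L(y)=\Phi^*+\Psi_t(y)+M_t(y)$, this proves~\eqref{eq:B}.

Taking $\theta'=\hat\theta$ in~\eqref{eq:A} shows that $v+\xi$ is a subgradient of $D(\hat\theta,\cdot)$ at $\hat h$. Since $\xi$ is a subgradient at $x=\hat h-\Lambda_t\xi$, we get $\Lambda_t\xi^2\le D(y)-D(\hat\theta,x)\le\Lambda_t\xi(v+\xi)$, that is,
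\begin{equation}\label{eq:sandwich}
\tfrac12\Lambda_t\xi^2\le D(y)-M_t(y)\le\Lambda_t\big(v\xi+\tfrac12\xi^2\big).
\end{equation}
This yields $v\xi\ge0$ and $\xi^2\le2U_t/\Lambda_t$.

Finally, Lemma~\ref{lem:lift} and~\eqref{eq:A} give $|\nabla\Phi|(\hat\theta)\le\|u\|+|v|+2|\xi|$. By Assumption~\ref{as:pl},
\[
\frac{\Phi(\hat\theta)-\Phi^*}n\le\frac{3(\|u\|^2+v^2+\xi^2)}{\mu n}\le\frac Q{2\tau}+\frac{\gamma\xi^2}4 .
\]
By~\eqref{eq:sandwich}, $(D(y)-M_t(y))/n\le\lambda v\xi+\lambda\xi^2/2$. The left sides of these two bounds add up to $\Psi_t(y)/n$. As $\Lambda_t-\Lambda_{t+1}=\lambda$, inequality~\eqref{eq:M} gives $\Psi_{t+1}(y)\le\Psi_t(y)-\lambda\xi^2/2$, and~\eqref{eq:Psi} follows.
\end{proof}

The term $\lambda v\xi$ in~\eqref{eq:Psi} will be cancelled by the gradient step with the same coefficient. This matters, because losing a constant factor every $n$ rounds would cost a power of $N$ overall.

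\begin{lemma}[One-Step Bounds]\label{lem:step}
For $t\le N$,
\begin{align}
\E_tU_{t+1}&\le\omega\Big(1+\frac Cn\Big(\frac\gamma{\lambda_t}+\nu\Big)\Big)U_t+C\Big(\nu\lambda_t+\frac\epsilon\tau\Big),\label{eq:rec}\\
\E_t[\Phi(\theta_{t+1})-\Phi^*]&\le\tau\,(U_t-\omega\E_tU_{t+1})+C\Big(U_t+\frac{\lambda_t}\alpha+\epsilon\Big).\label{eq:val}
\end{align}
\end{lemma}
\begin{proof}
Put $q=q_t$, $s=2\lambda/\alpha$, $\delta=\|\theta_{t+1}-\theta_t\|$ and
\[
Q^+=\frac{\|\theta_{t+1}-\hat\theta\|^2}{2\tau\gamma}+\frac{(\tilde h_{t+1}-\hat h)^2}{2\tau\lambda}.
\]
Using $y$ as a candidate at time $t+1$ gives
\begin{equation}\label{eq:cand}
U_{t+1}\le\Psi_{t+1}(y)+Q^+/\omega .
\end{equation}

\emph{Step 1: the effect of the update.} By~\eqref{eq:prox} and $q\delta\le\gamma q^2+\delta^2/(4\gamma)$,
\[
\frac{\|\theta_{t+1}-\hat\theta\|^2-\|\theta_t-\hat\theta\|^2}{2\gamma}\le-\langle q\ell'(\theta_t,w_t),\theta_t-\hat\theta\rangle-R(\theta_{t+1})+R(\hat\theta)+\gamma q^2-\frac{\delta^2}{4\gamma}.
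\]
We have $\tilde h_{t+1}=\tilde h_t+\lambda(q-1+\iota)$, where $\iota=2/(\alpha n)\le1$ and $\iota\tau\lambda\le s$. Hence
\[
\frac{(\tilde h_{t+1}-\hat h)^2-(\tilde h_t-\hat h)^2}{2\lambda}\le(q-1)(h_t-\hat h)-s(q-1)+s|v|+\frac\lambda2(q^2+1).
\]
Since $q^2=q/\alpha$, the term $-sq$ absorbs $(\gamma+\lambda/2)q^2$. Add the two displays, and apply~\eqref{eq:subgrad} and $|F_t-F|\le\epsilon$. The point $z^+=(\theta_{t+1},h_t+\delta)$ satisfies $F(z^+)\le F(z_t)+\delta$ because $\ell$ is $1$-Lipschitz, so $F(z_t)+R(\theta_{t+1})\ge L(z^+)-\delta$. Using $b\tau\gamma\le1/8$, we arrive at
\begin{equation}\label{eq:star}
\tau\E_tQ^+\le\tau Q-\E_t\Big[L(z^+)-L(y)-\delta+\frac{\delta^2}{4\gamma}\Big]+\frac{\tau\gamma}{16}\|u\|^2+s|v|+\frac{3\lambda}\alpha+2\epsilon .
\end{equation}

\emph{Step 2: proof of~\eqref{eq:rec}.} For $z'=z^+$ we have $h'-\hat h=\tau\lambda v+s+\delta$ and $r\le\tau\gamma\|u\|+\delta$. Also $\frac b2r^2\le\tau\gamma\|u\|^2/8+\delta^2/(8\gamma)$ and $|\xi|\|u\|\le\|u\|^2/8+2\xi^2$. So~\eqref{eq:A} gives
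\[
L(z^+)-L(y)\ge\tau\Big(\frac34\gamma\|u\|^2+\lambda v^2+\lambda v\xi-2\gamma\xi^2\Big)-s(|v|+|\xi|)-\delta(\|u\|+|v|+2|\xi|)-\frac{\delta^2}{8\gamma}.
\]
Insert this in~\eqref{eq:star} and use
\begin{align*}
\delta(1+\|u\|+|v|+2|\xi|)-\frac{\delta^2}{8\gamma}&\le14\gamma(1+\|u\|^2+v^2+\xi^2),\\
s(2|v|+|\xi|)&\le\frac\lambda\alpha(3+2v^2+\xi^2).
\end{align*}
After division by $\tau$, the coefficients of $-\gamma\|u\|^2$ and $-\lambda v^2$ are at least $\frac{11}{16}-14\nu$ and $1-16\nu$. Both exceed $\frac12$ by~\eqref{eq:params}. Thus
\[
\E_tQ^+\le\Big(1-\frac1\tau\Big)Q-\lambda v\xi+(2\gamma+15\nu\lambda)\xi^2+20\nu\lambda+\frac{2\epsilon}\tau .
\]
Combine this with~\eqref{eq:cand} and~\eqref{eq:Psi}. The cross terms add up to $(1-1/\omega)\lambda v\xi\le0$. The coefficient of $Q$ is
\[
\frac1{2\tau}+\frac{1-1/\tau}\omega\le1-\frac1{2\tau}+\frac2n\le\omega .
\]
Therefore $\E_tU_{t+1}\le\omega U_t+C(\gamma+\nu\lambda)\xi^2+C(\nu\lambda+\epsilon/\tau)$, and $\xi^2\le2U_t/(n\lambda)$ gives~\eqref{eq:rec}.

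\emph{Step 3: proof of~\eqref{eq:val}.} This time insert~\eqref{eq:B} with $z'=z^+$ in~\eqref{eq:star}. Here $\xi(h'-\hat h)\ge-|\xi|(s+\delta)$ because $v\xi\ge0$, and $r^2/(2\Lambda_t)\le Q+\delta^2/(8\gamma)$ because $\Lambda_t\ge n\gamma$. Since $\delta(1+|\xi|)-\delta^2/(8\gamma)\le4\gamma(1+\xi^2)$, we obtain
\[
\E_t[\Phi(\theta_{t+1})-\Phi^*]\le\tau(Q-\E_tQ^+)+2U_t+\frac{C\lambda}\alpha(1+v^2+\xi^2)+2\epsilon .
\]
Now $\lambda v^2/\alpha\le2\nu Q\le U_t$ and $\lambda\xi^2/\alpha\le2U_t/(\alpha n)\le U_t$. Finally, \eqref{eq:cand} and $0\le\Psi_{t+1}\le\Psi_t$ imply $Q-Q^+\le U_t-\omega U_{t+1}$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Fast Rate]\label{thm:fast}
Let Assumptions~\ref{as:loss}--\ref{as:pl} hold, let $k\ge1$ and $n\ge10^4\kappa k/\alpha$ be integers, and run~\eqref{eq:sgd} for $N=kn$ rounds with the step sizes~\eqref{eq:schedule}. Draw $\bar\theta$ uniformly from the last $n$ iterates $\theta_{N-n+2},\ldots,\theta_{N+1}$. Then, for any member $\PP$ of the sequence of distributions and its objective $\Phi$,
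\[
\E[\Phi(\bar\theta)-\Phi^*]\le\frac C\alpha\Big(\frac{\kappa k^2}{\mu N}+Be^{-k}+\kappa K\max_{t\le N}\WCal(\PP_t,\PP)\Big).
\]
If the loss is convex, then $\kappa=1$ and the bound also holds for the average of these iterates.
\end{theorem}
\begin{proof}
Let $X_t=\E U_t/\lambda_t$. Dividing~\eqref{eq:rec} by $\lambda_{t+1}=\omega\lambda_t$ gives
\[
X_{t+1}\le\Big(1+\frac Cn\Big(\frac\gamma{\lambda_t}+\nu\Big)\Big)X_t+C\Big(\nu+\frac\epsilon{\tau\lambda_t}\Big).
\]
We have $\sum_{t\le N}\gamma/\lambda_t\le n$ and $\nu N\le n$, so the product of all the growth factors is at most $C$. Consequently
\[
\max_{t\le N+1}X_t\le C\Big(X_1+\nu N+\frac{\epsilon n}{\tau\gamma}\Big)\le C\Big(X_1+\frac{\kappa k}\alpha+\frac{\kappa\epsilon}\gamma\Big).
\]
The candidate $z_1$ in~\eqref{eq:U} gives $U_1\le7B/\alpha+2\nu\lambda_1/\alpha$. Moreover $\gamma/\lambda_1\le e^{1-k}$, and $\lambda_t\le e\gamma$ for $t>N-n$. Hence, for $N-n<t\le N+1$,
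\[
\E U_t\le CZ,\qquad Z=\frac{\kappa k\gamma}\alpha+\frac{Be^{-k}}\alpha+\kappa\epsilon .
\]
Average~\eqref{eq:val} over $N-n<t\le N$. Its first term contributes at most
\[
\frac\tau n\Big(\E U_{N-n+1}+\frac1n\sum_{t=N-n+1}^N\E U_{t+1}\Big)\le CZ,
\]
and its second term is also at most $CZ$. Substituting $\gamma=12k/(\mu N)$ proves the bound. The last claim is Jensen's inequality.
\end{proof}

For a fixed distribution, taking $k\approx\log N$ gives the rate $\log^2N/N$. Neither the dimension nor any property of the loss distribution near its quantile enters the bound.

Under drift, the theorem can be used with restarts. Let
\[
k=\lceil\log T\rceil,\qquad n_1=\lceil10^4\kappa k/\alpha\rceil,\qquad n_*=\big\lceil\sqrt{T/(\mu KV)}\,\big\rceil,\qquad n_{j+1}=\min\{2n_j,n_*\},
\]
with $n_*=\infty$ if $V=0$. The $j$th run starts from $z_1$ and uses~\eqref{eq:schedule} with $n=n_j$ for $kn_j$ rounds. While it proceeds, the learner plays the output $\bar\theta$ of the previous run, or $\theta_1$ if $j=1$.

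\begin{corollary}[Regret with Restarts]\label{cor:restart}
If $T\ge3$ and $n_*\ge n_1$, this method satisfies
\[
\Reg(T)\le\frac{C\kappa}\alpha\bigg[\Big(B+\frac1\mu\Big)\log^3T+\sqrt{\frac{KVT}\mu}\,\log T\bigg].
\]
\end{corollary}
\begin{proof}
The first run costs at most $3Bkn_1$. Let $V_j$ be the drift within runs $j$ and $j+1$ up to time $T$, so that $\sum_jV_j\le2V$. For a round $t$ of run $j+1$, apply Theorem~\ref{thm:fast} to run $j$ with $\PP=\PP_t$. That round costs at most
\[
\frac C\alpha\Big(\frac{\kappa k}{\mu n_j}+\frac BT+\kappa KV_j\Big).
\]
Run $j+1$ has at most $k\min\{2n_j,n_*\}$ rounds, and there are at most $Ck+T/(kn_*)$ runs. Summing and inserting $n_*$ gives the claim.
\end{proof}

\begin{remark}
Theorems~\ref{thm:regret} and~\ref{thm:fast} extend to spectral risks $\sum_ip_i{\rm CVaR}^{\alpha_i}$, where $p$ is a finite probability vector, $\alpha=\min_i\alpha_i$, and Assumption~\ref{as:pl} is imposed on the regularized mixture. One keeps a threshold for each level and uses the inner product $\langle h,h'\rangle=\sum_ip_ih_ih_i'$. The step in $\theta$ is weighted by $\langle q,\ind\rangle\le\|q\|$. Lemma~\ref{lem:lift} applies level by level, scalar shifts of $h$ act along the unit vector $\ind$, and $\|q\|^2\le\langle q,\ind\rangle/\alpha$ replaces $q^2=q/\alpha$. The proofs are otherwise the same, and the bounds do not depend on the number of levels.
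\end{remark}

\section{Lower Bounds}
\subsection{Nonincreasing Step Sizes}
We now show that the difference between Theorems~\ref{thm:regret} and~\ref{thm:fast} belongs to the method and not to the analysis. All problems in this section are one-dimensional, with losses affine in $\theta$ and a $1$-strongly convex regularizer. They satisfy our assumptions with $\beta=0$, $\mu=1$, $B=6$ and $K=11$.

\begin{theorem}[Lower Bound for SGD]\label{thm:lower}
Let $\alpha=1/2$ and $z_1=(1,0)$. Let $(\gamma_t)$ and $(\lambda_t)$ be deterministic nonincreasing sequences in $(0,1]$, and put $S=\sum_{t\le T}\lambda_t$. For every probability vector $\pi$ on $\{1,\ldots,T\}$, there is a problem without drift on which the average $\bar\theta=\sum_t\pi_t\theta_t$ of the iterates~\eqref{eq:sgd} satisfies
\begin{equation}\label{eq:lower}
\sum_t\pi_t\E[\Phi(\theta_t)-\Phi^*]\ \ge\ \E[\Phi(\bar\theta)-\Phi^*]\ \ge\ c\Big(\sum_t\pi_t\lambda_t+\frac1{(1+S)^2}\Big).
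\end{equation}
Consequently, in the worst case over these problems:
\begin{itemize}
\item[(a)] $\Reg(T)\ge cT^{1/3}$ for all such step sizes.
\item[(b)] If $\lambda_t=\lambda_1t^{-p}$, where $\lambda_1$ and $p\ge0$ may depend on $T$, every average has error at least $cT^{-2/3}$.
\item[(c)] If $(\lambda_t)$ does not depend on $T$, every average has error at least $cT^{-2/3}$ for infinitely many $T$.
\end{itemize}
\end{theorem}
\begin{proof}
The first inequality in~\eqref{eq:lower} is convexity. For the second it suffices to obtain each term on some problem.

\emph{An atom at the optimum.} Let $w=\pm1$ with equal probability, $\ell(\theta,w)=w\theta$, and $R(\theta)=\theta^2/2-0.98\,\theta$ on $\Theta=[0,3]$. Then $\Phi(\theta)-\Phi^*=\theta^2/2+\theta/50$. The upper constraint never alters an update, so
\[
(1+\gamma_t)\theta_{t+1}\ge\theta_t+\gamma_t(0.98-q_tw_t).
\]
Moreover $\E_t[q_tw_t]$ is the indicator of the event $A_t=\{-\theta_t\le h_t<\theta_t\}$. Write $m_t=\E\theta_t$ and $a_t=\Pr(A_t)$. We have
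\[
m_{t+1}-m_t\ge\gamma_t(0.98-a_t-m_{t+1}),\qquad \gamma_t\le5m_{t+1},\qquad a_t+a_{t+1}\le1+\frac{m_t+m_{t+1}}{\lambda_t}.
\]
The second bound comes from the event $w_t=-1$, on which $\theta_{t+1}\ge0.49\gamma_t$. The third holds because $\lambda_t=|h_{t+1}-h_t|\le\theta_t+\theta_{t+1}$ on $A_t\cap A_{t+1}$.

We claim that $m_t\ge\lambda_t/100$. Let $s\le t$ be the last index with $m_s\ge\lambda_t/50$, which exists since $m_1=1$. Suppose that $s<t$, and put $x_r=0.96-a_r\ge-0.04$. Then $m_{r+1}-m_r\ge\gamma_rx_r$ for $s\le r<t$, and $x_r+x_{r+1}\ge1.92-1.04>0$ for $s<r<t$. Every partial sum $x_s+\cdots+x_r$ with $r<t$ is therefore at least $-0.08$. Summation by parts and $\gamma_s\le5m_{s+1}\le\lambda_t/10$ give $m_t\ge m_s-0.08\gamma_s\ge\lambda_t/100$. This proves the claim, and so $\E[\Phi(\bar\theta)-\Phi^*]\ge\sum_t\pi_t\lambda_t/5000$.

\emph{A gap at the quantile.} Let $\ell(\theta,1)=6$, $\ell(\theta,-1)=-4-\theta$, and $R(\theta)=\theta^2/2$ on $\Theta=[0,1]$. If $w=1$ has probability $\frac12-\varepsilon$, with $0\le\varepsilon\le\frac12$, the excess risk is $(\theta-2\varepsilon)^2/2$. We compare the parameters $0$ and $\varepsilon=1/(36(1+S))$. We will couple the two runs so that $\theta_1,\ldots,\theta_T$ agree with probability at least $1/12$. Since $\theta^2/2+(\theta-2\varepsilon)^2/2\ge\varepsilon^2$, one of the two errors is then at least $\varepsilon^2/24$.

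The threshold moves by $h_{t+1}-h_t=\lambda_t\chi_t$ with $\chi_t=\pm1$ and stays in $[-6,7]$. For the parameter $0$, $\E_t\chi_t$ equals $1$ if $h_t<-4-\theta_t$, equals $-1$ if $h_t\ge6$, and vanishes otherwise. Let $\varphi$ be one twelfth of the straight angle, in radians. Then $\cos(\varphi h_t)\E_t\chi_t\ge0$, and the addition formula gives
\[
\E_t\sin(\varphi h_{t+1})\ge\cos(\varphi\lambda_t)\sin(\varphi h_t).
\]
Thus $\E\sin(\varphi h_t)\ge0$ for all $t$. As $\sin(\varphi h)<-1/2$ on $[-6,-2)$, we get $\Pr(h_t\ge-2)\ge1/3$.

Let $m=\lceil16(1+S)^2\rceil$. The divergence per sample is at most $4\varepsilon^2$. By Pinsker's inequality, the first $m-1$ samples of the two runs can be made equal except with probability $\varepsilon\sqrt{2m}\le1/6$. This suffices if $m\ge T$. Otherwise, with probability at least $1/6$, the runs agree through time $m$ and $h_m\ge-2$. Condition on such a history and draw the later samples independently.

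While $h_t\in[-4,6)$ we have $\chi_t=w_t$. To fall below $-4$, the threshold must lose more than $2$ during a stretch of such rounds. This requires $|\sum_{r=m}^t\lambda_rw_r|>1$ for some $t\le T$. These sums have means of size at most $2\varepsilon S\le1/2$ and variances at most $\lambda_mS\le S^2/m\le1/16$. By Kolmogorov's inequality, each run falls below $-4$ with probability at most $1/4$. If neither does, then $q_t\ell'(\theta_t,w_t)=0$ for $m\le t\le T$, and both runs follow $\theta_{t+1}=\theta_t/(1+\gamma_t)$. This gives the coupling and proves~\eqref{eq:lower}.

\emph{Consequences.} For (a), take $\pi$ uniform and use $S/T+(1+S)^{-2}\ge cT^{-2/3}$. For (b) and (c), note that $\sum_t\pi_t\lambda_t\ge\lambda_T$. In (b), $S\le3T\lambda_T$ if $p\le2/3$, and $S\le3T^{1/3}$ if $p\ge2/3$. In (c), either $\lambda_T\ge T^{-2/3}$ infinitely often, or $S\le4T^{1/3}$ for all large $T$.
\end{proof}

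By~\eqref{eq:lower}, a rate near $1/T$ requires a final threshold step of at most about $1/T$ and a total step length of at least about $\sqrt T$. The schedule~\eqref{eq:schedule} meets both requirements.

\begin{remark}\label{rmk:joint}
In the second problem above, at $(\theta,h)=(0,0)$ the slope of $L$ is $2\varepsilon$ while $L-\Phi^*\ge8\varepsilon$. The PL constant of $L$ is therefore at most $\varepsilon/4$, although~\eqref{eq:set} holds with $\mu=\delta=1$ for every $\QQ$. The question in~\cite[Remark 8]{PFS23} thus has a positive answer in the decision variable, by Lemma~\ref{lem:set}. For the pair $(\theta,h)$, no global PL constant can depend only on $\mu$, $\alpha$ and the loss.
\end{remark}

\subsection{Arbitrary Methods}
The last result applies to every method, including those that know the loss and store all samples.

\begin{theorem}[Minimax Lower Bound]\label{thm:minimax}
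Let $\alpha\le1/2$, $\ell(\theta,(x,y))=x+y\theta$ for $(x,y)\in[0,2]\times[-1,1]$, and $R(\theta)=\theta^2/2$ on $\Theta=[-1,1]$. For any estimator based on $n\ge1/\alpha$ identically distributed samples, some distribution gives excess risk at least $1/(48\alpha n)$. For $T\ge1/\alpha$, $V\le\alpha^2T$ and any online method, some sequence with total drift at most $V$ gives
\[
\Reg(T)\ge\frac c\alpha\big(1+\sqrt{TV}\big).
\]
\end{theorem}
\begin{proof}
Let $\varepsilon^2=1/(12\alpha n)$, so that $\varepsilon\le1/2$. For $\sigma=\pm1$, let $\PP^\sigma$ give mass $\alpha(1+\sigma y\varepsilon)/2$ to $(3\varepsilon,y)$ and mass $\alpha(1-\sigma y\varepsilon)/2$ to $(0,y)$ for $y=\pm1$, and the remaining mass to $(0,0)$. For $|\theta|\le3\varepsilon/2$, the atoms with $x=3\varepsilon$ carry the worst $\alpha$-fraction of the losses, so $\Phi(\theta)=3\varepsilon+\sigma\varepsilon\theta+\theta^2/2$ there. By strong convexity, the excess risk is at least $(\theta+\sigma\varepsilon)^2/2$ on all of $\Theta$. Also
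\[
{\rm KL}(\PP^+\|\PP^-)=2\alpha\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac1{2n},\qquad \WCal(\PP^+,\PP^-)\le2\alpha\varepsilon\cdot3\varepsilon=\frac1{2n}.
\]
The laws of up to $n$ samples are therefore within total variation distance $1/2$. The two excess risks add up to at least $\varepsilon^2$ at every $\theta$. For a uniform sign $\sigma$, any decision based on these samples thus has mean excess risk at least $\varepsilon^2/4=1/(48\alpha n)$.

For the regret, take $n=\min\{T,\lceil\sqrt{T/V}\rceil\}$ and use independent uniform signs on consecutive blocks of $n$ rounds. The total drift is zero if $n=T$, and at most $T/(2n^2)\le V$ otherwise. Earlier blocks carry no information about the current sign. The mean regret is hence at least $T/(48\alpha n)$, and some choice of signs attains it.
\end{proof}

For convex losses, Theorem~\ref{thm:fast} and Corollary~\ref{cor:restart} are therefore optimal in the horizon, the drift and the risk level, up to logarithms. Theorems~\ref{thm:regret}, \ref{thm:lower} and~\ref{thm:minimax} together show that, with the other parameters fixed, the best worst-case regret of the iterates~\eqref{eq:sgd} over nonincreasing step sizes in $(0,1]$ has exact order $T^{1/3}+\sqrt{TV}$ for $V\le cT$.

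\section{Conclusion}
A PL condition on the regularized CVaR is enough for plain proximal SGD to learn at the rate $1/T$ up to logarithms, whatever the loss distribution, provided that the threshold step decays geometrically. Nonincreasing horizon-free schedules are limited to $T^{-2/3}$, and Wasserstein drift adds $\sqrt{TV}$ to the regret of every method. Our bounds assume a bounded Lipschitz loss on the feasible set, and the step sizes use $\mu$ and, under drift, $V$. We have not determined the best power of the logarithm, the best dependence on $\kappa$ for nonconvex losses, or whether the final iterate alone satisfies the bound of Theorem~\ref{thm:fast}.

\end{document}
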